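# Lyapunov exponents of non-retrieval states at small loading rates in an associative memory model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawamura, Tokunaga and Okada observed that the macroscopic chaos of a non-monotonic sequential associative memory model extends to very small loading rates $\alpha$. We ask how strong this chaos is, for the order-parameter equations on the invariant line of zero overlap. At absolute zero and small $\alpha$, the Lyapunov exponent of almost every orbit is at most $C\alpha^{1/3}\ln^2\alpha$. The bound is uniform in the non-monotonicity $\theta$ outside a strip of width $O(\alpha^{3/2})$ at $\theta=\sqrt{2\alpha\ln2}$. Inside the strip the supremum of the exponent tends to $\ln 2$, and on a band-merging curve the exponent is exactly of order $\sqrt\alpha$. At a small temperature $T>0$, in contrast, every sufficiently small $\alpha$ admits a $\theta$ near $0.62$ with exponent at least $1/(5\ln(1/T))$.

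## I. Introduction

A large network of simple units can be chaotic. In random networks the chaos is found in the states of the units [1], while in associative memories with non-monotonic units it can be found in the order parameters themselves [2]. A bifurcation diagram locates such chaos, and the Lyapunov exponent measures its strength.

The sequential associative memory model is well suited to a study of the exponent, since the path-integral method reduces it to a map of two order parameters [3,4]. Kawamura, Tokunaga and Okada [5,6] constructed the bifurcation diagrams of this map for non-monotonic units. They found that the chaotic region on the line of zero overlap extends toward $\alpha\to0$, and that a high temperature removes it. They also reported the rather small exponent $0.035$ at $\alpha=0.01$, $\theta=0.5$, $T=0$ [5].

At absolute zero, the limit $\alpha\to0$ of their map has a flat critical point. Benedicks and Misiurewicz [7] showed that a sufficiently flat, non-recurrent critical point excludes absolutely continuous invariant probability measures. Answering a question of Thunberg [8], Dobbs [9] removed the non-recurrence condition for measures with positive exponent. His theorem applies to the limit map. It gives no bound for $\alpha>0$, where the critical point is quadratic and the exponent depends irregularly on the parameters.

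In this paper, we ask whether the exponent survives as $\alpha\to0$ when $\theta$ may be tuned freely for each $\alpha$. We treat the line of zero overlap. For $T=0$ we prove a power-law bound for all $\theta$ outside a narrow strip near $\theta=0$, with no assumption on the critical orbit. We know of no earlier bound of this kind for maps approaching a flat critical point. We also show that the power cannot exceed $1/2$, that the strip is a true exception, and that a small positive temperature prevents the decay.

## II. Sequential associative memory model

The model [6] has $N$ units $\sigma_i=\pm1$ and $p=\alpha N$ independent, unbiased binary patterns $\xi^\mu$, with $\xi^p=\xi^0$. All units are updated at once according to

$$
\mathrm{Prob}[\sigma_i(t+1)=\pm1]=\frac{1\pm F(h_i(t))}2,\qquad h_i(t)=\frac1N\sum_{\mu,j}\xi_i^{\mu+1}\xi_j^\mu\sigma_j(t),
$$

$$
F(h)=\tanh\frac hT-\tanh\frac{h-\theta}T-\tanh\frac{h+\theta}T ,\qquad \theta>0.
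$$

At $T=0$, each $\tanh(\cdot/T)$ is replaced by the sign function.

## III. Macroscopic state equations

We take the equations of Ref. [6] for $N\to\infty$ as given. On the invariant line where the overlap $m$ vanishes, the variance of the crosstalk noise, $v=\alpha R(t,t)$, obeys

$$
v(t+1)=\alpha+\Big(\int D_z\,zF\big(z\sqrt{v(t)}\big)\Big)^2,
$$

where $D_z$ is the standard Gaussian measure. Write the integral as $\sqrt{2/\pi}\,x(t+1)$, so that $v=\alpha+2x^2/\pi$, and put

$$
\varepsilon=\frac{\pi\alpha}2,\qquad b=\frac{\pi\theta^2}4,\qquad \tau=\frac T\theta,\qquad y(x)=\frac b{x^2+\varepsilon}.
$$

If $\eta$ has density $1/(2\cosh^2\eta)$, then $\tanh(h/T)=\langle\mathrm{sgn}(h-T\eta)\rangle_\eta$. The Gaussian integral therefore gives $x(t+1)=f(x(t))$, where

$$
f(x)=\Psi(y(x)),\qquad \Psi(y)=\big\langle e^{-\tau^2\eta^2y}-2e^{-(1-\tau\eta)^2y}\big\rangle_\eta. \tag{1}
$$

The map $f$ is smooth and even, and it sends $\mathbb R$ into $[-1,1]$. At $T=0$,

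$$
f(x)=1-2\exp\Big(-\frac b{x^2+\varepsilon}\Big). \tag{2}
$$

## IV. Macroscopic dynamics

We define

$$
\chi(x)=\limsup_{t\to\infty}\frac1t\ln|(f^t)'(x)|,\qquad \lambda(\alpha,\theta,T)=\operatorname*{ess\,sup}_{|x|\le1}\ \max\{\chi(x),0\}.
$$

The maps of $x$ and $v$ are compositions of the same two smooth maps in opposite orders, so they have the same $\lambda$. We write $c_k=f^k(0)$. The letter $C$ denotes positive absolute constants, and $A\asymp A'$ means $C^{-1}\le A/A'\le C$. An *acip* is an absolutely continuous invariant probability measure $\mu$, and its exponent is $\lambda_\mu=\int\ln|f'|\,d\mu$.

We use three known results.

* **(R1)** For a $C^\infty$ interval map, almost every $x$ with $\chi(x)>0$ satisfies $\chi(x)=\lambda_\mu$ for some ergodic acip $\mu$ ([10], Theorem 1; the case of negative Schwarzian derivative goes back to Keller [11]).
* **(R2)** For a piecewise monotone $C^2$ interval map, the support of an ergodic acip with positive exponent is a finite union of intervals ([9], Theorem 1).
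* **(R3)** Non-positivity of the Schwarzian derivative is preserved under composition. If a diffeomorphism $g$ of intervals has this property, then $|(g^{-1})'|^{-1/2}$ is concave, and $g$ does not decrease the cross-ratio $\frac{(p_2-p_1)(p_3-p_0)}{(p_2-p_0)(p_3-p_1)}$ of points $p_0<p_1<p_2<p_3$ ([12], Chaps. II and IV).

The map (2) is composed of a square, an exponential and Möbius maps. Thus (R3) applies to the branches of its iterates.

We call $x$ *precritical of order* $k\ge1$ if $f^k(x)=0$.

**Lemma 1.** *Let $T=0$, and let $\mu$ be an ergodic acip with $\lambda_\mu>0$. Let $\Gamma$ be the set where $t^{-1}\ln|(f^t)'|\to\lambda_\mu$. Then every interval $(0,r)$ meets $\Gamma$ in positive Lebesgue measure and contains a precritical point.*

*Proof.* If all iterates are monotone on an interval $J$, then $\int_J|(f^t)'|\le2$, so $|\Gamma\cap J|=0$ by Fatou's lemma. If $0$ were outside the support of $\mu$, this would apply to each interval in (R2), contradicting $\mu(\Gamma)=1$. Hence $0$ is in the support. As $\Gamma$ is symmetric, $|\Gamma\cap(0,r)|>0$. Some iterate therefore fails to be monotone on $(0,r)$. ∎

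To construct chaotic parameters, we use the familiar reduction of a return map to the quadratic family [13] in the following form.

**Lemma 2.** *For each $\kappa>0$ there is $\kappa'>0$ with the following property. Let $g_b\in C^2[-3,3]$ and $s(b)$ depend continuously on $b$ in an interval, and let the range of $s$ be $[1,3]$. Suppose that $\|g_b(z)-(s(b)-z^2)\|_{C^2}<\kappa'$ for all $b$. Then some $g_b$ has an invariant interval on which its upper Lyapunov exponent is at least $\ln2-\kappa$ almost everywhere.*

*Proof.* The map $g=g_b$ has one critical point $z_0$. It has a repelling fixed point $z_-$ near $-(1+\sqrt{1+4s})/2$, with a second preimage $z_+$ near $-z_-$. The continuous function $g(z_0)-z_+$ of $b$ is negative when $s=1$ and positive when $s=3$. Choose $b$ where it vanishes, so that $[z_-,z_+]$ is invariant.

On this interval,

$$
g(z)-z_-=\tfrac{a_1}2(z-z_-)(z_+-z),\qquad z_+-g(z)=\tfrac{a_2}2(z-z_0)^2,\qquad |g'(z)|=a_3|z-z_0|,
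$$

where each $a_j$ is a value of $|g''|$. With $W(z)=\sqrt{(z-z_-)(z_+-z)}$ and $\kappa'$ small, we get

$$
|g'(z)|\frac{W(z)}{W(g(z))}=\frac{2a_3}{\sqrt{a_1a_2}}\ge2e^{-\kappa}.
$$

Thus $|(g^n)'(z)|\ge(2e^{-\kappa})^nW(g^n(z))/W(z)$ for every interior orbit that avoids $z_0$. Along such an orbit $W$ does not tend to zero, since $z_-$ is repelling and $g(z_+)=z_-$. ∎

We also need two elementary facts about $f_0(x)=1-2e^{-b/x^2}$ for $0.30\le b\le0.31$. This range corresponds to values of $\theta$ in $(0.61,0.63)$. First, with $\tilde q=-f_0(1)=2e^{-b}-1$,

$$
f_0(\tilde q)-\tilde q<-0.02\quad(b=0.30),\qquad f_0(\tilde q)-\tilde q>0.04\quad(b=0.31). \tag{3}
$$

Second, if $x>0$ and $0\le f_0(x)\le0.7$, then $\ln2\le y\le\ln(20/3)$. This gives $0.39<x<0.67$ and $|f_0'(x)|=4b^{-1/2}y^{3/2}e^{-y}>2.05$. Since $f\to f_0$ in $C^2[0.3,1]$ as $\varepsilon,T\to0$, the corresponding inverse branch $\psi$ of $f$ satisfies

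$$
\psi(B)\subset B,\qquad 0<|\psi'|<\tfrac12,\qquad |\psi''/\psi'|\le C\qquad\text{on }B=[0,0.7] \tag{4}
$$

for small $\varepsilon$ and $T$.

## V. Lyapunov exponent for $T=0$

The exceptional strip is

$$
0<\frac{\theta^2}{2\alpha}-\ln2<15\alpha. \tag{5}
$$

**Theorem 1.** *For all sufficiently small $\alpha>0$ and all $\theta>0$ outside the strip (5),*

$$
\lambda(\alpha,\theta,0)\le C\alpha^{1/3}\ln^2\alpha .
$$

**Theorem 2.** *For every sufficiently small $\alpha>0$ there is $\theta\in(0.61,0.63)$ such that $\lambda(\alpha,\theta,0)\asymp\sqrt\alpha$, while the topological entropy of $f$ is at least $\frac12\ln2$.*

**Theorem 3.** *As $\alpha\to0$, the supremum of $\lambda(\alpha,\theta,0)$ over the strip (5) tends to $\ln2$. For suitable $\theta$ in the strip, an invariant interval with $R=1+O(\alpha)$, on which $\chi\ge\ln2-o(1)$ almost everywhere, coexists with a stable fixed point with $v=2/\pi+O(\alpha)$.*

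The idea of Theorem 1 is that an orbit entering $|x|<\sqrt\varepsilon$ must follow the critical orbit for a time at least of order $1/\varepsilon$. We show that a typical orbit cannot branch often without making such visits. The main difficulty is that the density of orbits may concentrate near the points $c_k$, about which we assume nothing.

### A. Range of parameters

Sections A–D prove Theorem 1. By (R1), it suffices to bound $\lambda_\mu$ for an ergodic acip with $\lambda_\mu>0$. By Lemma 1, precritical points then accumulate at $0$. This forces $c_1>0$. It also forces $b<2$, since otherwise $f>0$ on $[-1,1]$.

We have $\theta^2/2\alpha=b/\varepsilon=\ln\frac2{1-c_1}$, so $0<c_1<8\varepsilon$ implies (5) for small $\varepsilon$. Hence $c_1\ge8\varepsilon$.

No $r\in(0,c_1)$ can satisfy $f(r)\le-r$. Otherwise $\{|x|\ge r\}$ would be invariant and would contain the image of a neighborhood of $0$. If $c_1\le1/2$, however, then

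$$
\ln\frac{1+c_1}{1-c_1}\le2c_1\ln3<8c_1\ln\frac43\le\frac{c_1^2}\varepsilon\ln\frac2{1+c_1}.
$$

This inequality rearranges to $f(c_1)<-c_1$, which yields such an $r$. If $c_1>1/2$ and $b\le1/16$, then $r=1/2$ is such a point. We may therefore assume $1/16\le b\le2$, and then

$$
|f'(x)|\le4b^{-1/2}y^{3/2}e^{-y}\le20\,e^{-y(x)/2}. \tag{6}
$$

### B. Induced map

We use the cutting times and the associated induced map of unimodal theory [14,15], and recall their construction. The point $0$ is not periodic, since precritical points cannot accumulate at a superstable cycle. Orders of precritical points are thus unique.

Let $\zeta_0$ be the positive zero of $f$, and let $S_0=1$. Given $\zeta_i$, let $S_{i+1}$ be the least order of a precritical point in $(0,\zeta_i)$. The map $f^{S_{i+1}}$ is strictly monotone there, so this point is unique, and we call it $\zeta_{i+1}$. The $S_i$ increase strictly and $\zeta_i\downarrow0$. A positive precritical point $\zeta$ is one of the $\zeta_i$ exactly when all precritical points in $(0,\zeta)$ have higher order.

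The map

$$
g_i=|f^{S_i}|:(0,\zeta_i)\to(0,d_i),\qquad d_i=|c_{S_i}|,
$$

is a decreasing diffeomorphism, and it lowers orders by $S_i$. It therefore sends $\zeta_{i+1}$ to the precritical point of least order in $(0,d_i)$. That point is $\zeta_{K(i)}$, where $K(i)=\min\{j:\zeta_j<d_i\}$. Consequently,

$$
S_{i+1}=S_i+S_{K(i)},\qquad K(i)\le i,\qquad \zeta_i<d_i<1. \tag{7}
$$

Define $\Phi=g_i$ on $A_i=(\zeta_{i+1},\zeta_i)$. Then $\Phi(A_i)=(0,\zeta_{K(i)})$, and all iterates of $\Phi$ are defined on $(0,\zeta_0)$ outside a countable set.

By (6), $\zeta_i<d_i\le\zeta_i\,20^{S_i}e^{-y(\zeta_i)/2}$, so $y(\zeta_i)<6S_i$. Since $S_{i+1}\le2S_i$, we obtain

$$
S_i>\frac{y(r)}{12}\qquad(r\in A_i). \tag{8}
$$

### C. Distance from the critical orbit

Put $U(r)=f(0)-f(r)$. Measuring cross-ratios near the critical value, so that the order of the critical point drops out, is an idea used for Fibonacci maps in Ref. [16]. We need a bound for arbitrary combinatorics.

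**Lemma 3.** *Let $0<z<\zeta_i$, and suppose that $a=g_i(z)\le z$. Then, for $z\le E\le\zeta_0$,*

$$
1-\frac a{d_i}\ge\Big(1-\frac aE\Big)\frac{U(z)}{U(E)}.
$$

*Proof.* We use induction on $i$. The claim is immediate if $E\le d_i$, and this covers $i=0$. Assume $E>d_i$, so that $S_i\ge2$.

Let $g=\pm f^{S_i-1}$, with the sign chosen so that $g\circ f=g_i$. It is increasing and has no critical point on $[f(\zeta_i),c_1]$. Let $w\in(c_1,\infty]$ be its first critical point to the right of $c_1$, and let $d'=\lim_{x\uparrow w}g(x)$.

Apply (R3) to $f(\zeta_i)<f(z)<c_1<p_3$ and let $p_3\uparrow w$. The cross-ratio of these points is at least $U(z)/U(\zeta_i)$, and their images tend to $0,a,d_i,d'$. Hence

$$
1-\frac a{d_i}\ge\Big(1-\frac a{d'}\Big)\frac{U(z)}{U(\zeta_i)}. \tag{9}
$$

If $E\le d'$, this proves the claim, because $\zeta_i<E$. Assume from now on that $d'<E\le\zeta_0$.

We first show that $w$ is finite. For small $\varepsilon$ we have $c_2>1-2e^{-1/32}>-c_1$, so some $\bar x>c_1$ has $f(\bar x)=-c_1$. If $w=\infty$, then $f^k$ has no zero on $[c_1,\bar x]$ for $1\le k\le S_i-1$. Its values at the two ends are $c_2$ and $-c_1$ for $k=1$, and $c_{k+1}$ and $c_k$ for $k\ge2$. Thus $c_2,\dots,c_{S_i}$ are all negative. But $c_{S_i}<0$ gives $d'>g(\bar x)=|c_{S_i-1}|>\zeta_0$, a contradiction.

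Therefore $f^j(w)=0$ for some $1\le j\le S_i-2$. The map $|f^j|$ sends $[f(\zeta_i),w)$ diffeomorphically onto an interval $(0,\zeta]$. The map $f^{S_i-1-j}$ has no critical point on $(0,\zeta]$ and vanishes at $\zeta$. Hence $\zeta=\zeta_l$ for some $l<i$, with $S_l=S_i-1-j$ and $d_l=d'$. The point $z'=|f^{j+1}(z)|$ lies in $(0,\zeta_l)$ and satisfies $g_l(z')=a$.

We claim that $z'\ge\zeta_i$. Otherwise $0<g_l(\zeta_i)<a<\zeta_i$, and $g_l(\zeta_i)$ would be a precritical point of order $S_i-S_l<S_i$ in $(0,\zeta_i)$. This is impossible.

Thus $a<\zeta_i\le z'<\zeta_l<d'<E$, and the induction hypothesis gives

$$
1-\frac a{d'}\ge\Big(1-\frac aE\Big)\frac{U(z')}{U(E)}\ge\Big(1-\frac aE\Big)\frac{U(\zeta_i)}{U(E)}.
$$

Substituting this into (9) completes the proof. ∎

The next lemma says that a step which lands close to $d_i$ must move away from $0$ by a definite amount. Set $\delta=1/300$.

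**Lemma 4.** *Let $r\in A_i$ and $r'=\Phi(r)$, with $r,r'\ge\sqrt\varepsilon$. If $r'^{-2}<d_i^{-2}+\delta$, then $r'^{-2}<r^{-2}-\delta$.*

*Proof.* The fixed point $q$ of $g_i$ lies between $r$ and $r'$, so $q\ge\sqrt\varepsilon$. We have $f(q)=q$ if $i=0$, and $f(q)>f(\zeta_1)=\zeta_0$ if $i\ge1$. In both cases $q\le f(q)\le20(\zeta_0-q)$, so $E=q(1+q^2/20)\le\zeta_0$.

Since $y(0)-y(q)\ge b/2\varepsilon$ is large, $U(q)\ge e^{-y(q)}$. Also $U(E)\le2e^{-y(E)}$ and $y(q)-y(E)\le b(E^2-q^2)/q^4<1$. Hence $U(q)/U(E)>1/6$. Lemma 3 with $z=a=q$ gives $1-q/d_i\ge q^2/126$, and so $q^{-2}-d_i^{-2}\ge2\delta$.

The hypothesis now implies $r'^{-2}<q^{-2}-\delta$. In particular $r'>q$, so $r<q$, and the claim follows. ∎

### D. Upper bound

Write $X_n=\Phi^n(X_0)\in A_{i_n}$ and $t_n=S_{i_0}+\dots+S_{i_{n-1}}$, so that $X_n=|f^{t_n}(X_0)|$. A *cylinder* is an interval obtained by fixing $i_0,\dots,i_n$. Put $r_0=\varepsilon^{1/6}$. We call step $n$, which goes from $X_n$ to $X_{n+1}$,

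* *deep* if $\min(X_n,X_{n+1})<r_0$;
* *marginal* if it is not deep and $X_{n+1}^{-2}<d_{i_n}^{-2}+\delta$;
* *free* otherwise.

**Lemma 5.** *A run of consecutive marginal steps that starts with step $n$ has length at most $1+2\log_2S_{i_n}$.*

*Proof.* Suppose that steps $n$ and $n+1$ are marginal, and put $i=i_n$, $j=i_{n+2}$. Lemma 4 gives $X_{n+2}^{-2}<X_{n+1}^{-2}-\delta<d_i^{-2}$. Hence $\zeta_j>d_i$, so $j<K(i)$. By (7),

$$
S_{i+1}\ge2S_{K(i)}\ge2S_{j+1}.
$$

For $k$ successive pairs of marginal steps, this gives $2S_{i_n}\ge S_{i_n+1}\ge2^kS_1=2^{k+1}$. ∎

**Lemma 6.** *If $X_0$ is uniformly distributed on the cylinder given by $i_0,\dots,i_n$, then*

$$
\mathrm{Prob}[\text{step }n\text{ is free}]\le\frac2{\delta r_0\sqrt\varepsilon}\,\mathrm{Prob}[X_{n+1}<\sqrt\varepsilon].
$$

*Proof.* Put $d=d_{i_n}$. Since $\zeta_{i_k}<d_{i_{k-1}}$ for each $k$, the inverse branch $\varphi=g_{i_0}^{-1}\circ\dots\circ g_{i_n}^{-1}$ is defined on all of $(0,d)$. The density of $X_{n+1}$ is proportional to $\rho=|\varphi'|$ on $(0,\zeta_{K(i_n)})$.

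A free step requires $r_0\le X_{n+1}\le a$, where $a^{-2}=d^{-2}+\delta$. We may thus assume $r_0\le a$ and $r_0<\zeta_{K(i_n)}$. The function $\rho^{-1/2}$ is positive and concave, so $\rho(x)\le\rho(x')(1-x/d)^{-2}$ for $0<x'<x<d$. Since $1-a/d\ge\delta a^2/2$, every $x'\in(0,\sqrt\varepsilon)$ satisfies

$$
\int_{r_0}^a\rho\,dx\le\frac{a\,\rho(x')}{1-a/d}\le\frac{2\rho(x')}{\delta a}\le\frac{2\rho(x')}{\delta r_0}. \tag{10}
$$

Averaging over $x'$ proves the lemma. ∎

*Proof of Theorem 1.* If the cylinders containing a point do not shrink to it, they intersect in an interval on which all iterates of $f$ are monotone. There are countably many such intervals, and each meets $\Gamma$ in a null set. By Lemma 1 and the Lebesgue density theorem, there is therefore a cylinder $I$ with $|\Gamma\cap I|\ge\frac34|I|$. Let $X_0$ be uniform on $I$.

Take a large time $t$. Let $L$ be the number of steps completed by time $t$, and let $M$ be the number of these that are deep or free.

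By (8), a step that starts below a radius $r\ge\sqrt\varepsilon$ takes time at least $1/(384r^2)$. Hence

$$
\#\{n\le L:X_n<r\}\le1+384r^2t. \tag{11}
$$

Taking $r=r_0$ bounds the number of deep steps. The event $t_{n+1}\le t$ depends only on $i_0,\dots,i_n$, so Lemma 6 and (11) with $r=\sqrt\varepsilon$ bound the mean number of free steps. Together they give

$$
\langle M\rangle\le C\Big(r_0^2+\frac{\sqrt\varepsilon}{r_0}\Big)t+O(1)=2C\varepsilon^{1/3}t+O(1),
$$

where the last term is independent of $t$. By Markov's inequality, there is $\omega\asymp\varepsilon^{1/3}$ such that $M+1\le\omega t$ with probability at least $3/4$ for all large $t$.

The completed marginal steps form at most $M+1$ runs, and the first steps of these runs have total duration at most $t$. For small $\omega$, Lemma 5 and the concavity of the logarithm show that $M+1\le\omega t$ implies

$$
L\le\nu t,\qquad \nu=2\omega\big(1+\log_2(1/\omega)\big)<1.
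$$

The set $\{t_1,\dots,t_L\}\subset\{1,\dots,t\}$ determines $i_0,\dots,i_{L-1}$. It also confines $X_L$ to $(0,\zeta_j)$, where $j$ is the least index with $S_j>t-t_L$. It thus confines $X_0$ to one interval on which $f^t$ is monotone. There are at most $(e/\nu)^{\nu t}$ such sets with $L\le\nu t$, and $\int|(f^t)'|\le2$ on each of the intervals.

Let $\lambda'<\lambda_\mu$. For large $t$, we have $|(f^t)'|\ge e^{\lambda't}$ on at least half of $I$. On at least a quarter of $I$, this holds together with $L\le\nu t$. Therefore

$$
\tfrac14|I|\,e^{\lambda't}\le2(e/\nu)^{\nu t}.
$$

Letting $t\to\infty$ and then $\lambda'\to\lambda_\mu$ gives $\lambda_\mu\le\nu\ln(e/\nu)\le C\varepsilon^{1/3}\ln^2\varepsilon$. ∎

### E. Band merging

The following argument is a version, with a cutoff, of the return-time estimate of Ref. [7].

*Proof of Theorem 2.* By (3), for small $\varepsilon$ there is $b\in(0.30,0.31)$ with $c_3=-c_2$. Then $q=-c_2$ is the positive fixed point of $f$, called $Q$ in Ref. [6]. The map $f$ sends $[-q,q]$ onto $[q,c_1]$, and $f^2$ sends each half of $[-q,q]$ monotonically onto the whole. This gives the bound on the topological entropy.

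It also shows by induction that the points $\zeta_i$ exist, with $S_i=2i$, $d_i=q$ and $K(i)=1$ for $i\ge1$. If $0<r<\zeta_i$, then $|f^k(r)|\in[\zeta_1,\zeta_0]$ for $2\le k<2i$. On this interval $|f'|>2$ by (4), so

$$
1\ge4^{i-1}\big(q-|f^2(r)|\big)\ge C^{-1}4^iU(r)\ge C^{-1}4^ir^2e^{-y(r)}.
$$

In particular $\zeta_i\to0$, and (8) applies. The time $S(r)=S_i$ for $r\in A_i$ thus satisfies

$$
\frac{y(r)}{12}\le S(r)\le C\Big(y(r)+\ln\frac1r\Big)\le\frac C{r^2}\qquad(0<r<\zeta_1). \tag{12}
$$

For $i\ge1$, $\Phi$ maps $A_i$ onto $(0,\zeta_1)$. This branch extends to a diffeomorphism onto $(-q,q)$, defined on $(0,\zeta_{i-1})$ for $i\ge2$ and on $(0,q)$ for $i=1$. All inverse branches $\varphi$ of the iterates of $\Phi$ on $(0,\zeta_1)$ are therefore defined on $(-q,q)$. Since $|(f^2)'|\le400$, we have $q-\zeta_1\ge q/400$, and (R3) gives $|\varphi''/\varphi'|\le C$ on $(0,\zeta_1)$.

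Similarly, $|A_1|\ge\zeta_1/400$ and $\zeta_2\ge(q-\zeta_1)/400$. Each $A_i$ thus omits a definite fraction of $(0,\zeta_1)$. With the distortion bound, this makes the cylinders shrink at an exponential rate independent of $\varepsilon$. A map with full branches, bounded distortion and such shrinking has an ergodic invariant probability measure whose density is bounded above and below in terms of the distortion ([12], Chap. V). Call this measure $\hat\mu$.

The uniform shrinking gives $\int\ln|\Phi'|\,d\hat\mu\ge C^{-1}$. In the other direction, $\ln|\Phi'|=\ln(1/|A_i|)+O(1)$ on $A_i$, and (12) gives

$$
\sum_{i\ge1}|A_i|\ln\frac1{|A_i|}\le\sum_{i\ge1}\big(2|A_i|\ln i+i^{-2}\big)\le C.
$$

Again by (12),

$$
\int S\,d\hat\mu\asymp\int_0^{\zeta_1}\frac{dr}{r^2+\varepsilon}\asymp\varepsilon^{-1/2}.
$$

Birkhoff's theorem for $\Phi$, together with $t_{n+1}/t_n\to1$ and $|f'|\le20$, now shows that almost everywhere on $(0,\zeta_1)$,

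$$
\chi=\frac{\int\ln|\Phi'|\,d\hat\mu}{\int S\,d\hat\mu}\asymp\sqrt\varepsilon .
$$

By (R1) and Lemma 1, this number equals $\lambda(\alpha,\theta,0)$. ∎

### F. Exceptional strip

*Proof of Theorem 3.* The map $f^t$ has at most $2^t$ monotone branches, so $\int|(f^t)'|\le2^{t+1}$. The Borel–Cantelli lemma gives $\lambda\le\ln2$ for all parameters.

For $s\in[1,3]$, choose $b$ so that $c_1=\varepsilon s/\ln2$. Then $0<c_1<8\varepsilon$, so these parameters lie in the strip. Expanding (2) in $x^2/\varepsilon$ gives

$$
\frac{\ln2}\varepsilon\,f\Big(\frac{\varepsilon z}{\ln2}\Big)=s-z^2+O(\varepsilon)\quad\text{in }C^2[-3,3].
$$

Lemma 2 provides the invariant interval, and on it $R=1+x^2/\varepsilon=1+O(\alpha)$. On $[-1,-1/2]$ we have $f=-1+O(\varepsilon)$ and $f'=O(\varepsilon)$, which gives the stable fixed point. ∎

## VI. Lyapunov exponent for $T>0$

**Theorem 4.** *For all sufficiently small $T>0$ and all $0<\alpha\le1/(25\ln(1/T))$, there is $\theta\in(0.61,0.63)$ such that*

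$$
\lambda(\alpha,\theta,T)\ge\frac1{5\ln(1/T)}.
$$

*Proof.* All estimates below hold as $T\to0$, uniformly in the stated $\alpha$ and in $b\in[0.30,0.31]$.

We first locate a critical point created by the temperature. Define $y_0$ by $2e^{-y_0}=\tau^2\langle\eta^2\rangle$, so that $y_0=2\ln(1/T)+O(1)$. The variable $\eta$ has exponential tails, and $\tau y_0\to0$. Differentiating (1) and using dominated convergence, we find for $|y-y_0|\le1$ that

$$
\Psi=1-o(1),\qquad \Psi'=2e^{-y}-2e^{-y_0}+o(T^2),\qquad \Psi''=-2e^{-y}+o(T^2).
$$

Hence $\Psi'$ has a unique zero $y_*=y_0+o(1)$ in this range, and it depends continuously on $b$.

We have $b/y_*\ge(0.15-o(1))/\ln(1/T)$ and $\varepsilon<0.07/\ln(1/T)$. Thus $f$ has a critical point

$$
x_*=\sqrt{b/y_*-\varepsilon}\asymp y_0^{-1/2}.
$$

For $|x-x_*|\le y_0^{-2}$, we have $y(x)=y_*+o(1)$, $y''(x)=O(y_0^2)$ and $y'(x)=(1+o(1))y'(x_*)$, where $|y'(x_*)|\asymp y_0^{3/2}$. Therefore

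$$
f'=O(T^2y_0^{3/2}),\qquad f''=-(2+o(1))e^{-y_0}y'(x_*)^2 .
$$

Put $u=-f\circ f$. Since $f=1-o(1)$ on this neighborhood and $f_0'(1)\ne0$, it follows that

$$
u(x_*)=\tilde q+o(1),\qquad u'(x_*)=0,\qquad u''=(1+o(1))u''(x_*),\qquad |u''(x_*)|\asymp T^2y_0^3 .
$$

We next construct a return to $x_*$. Put

$$
n=\lceil2\log_2(1/T)\rceil,\qquad \gamma=(\psi^n)'(x_*),\qquad \ell=-\frac{2\gamma}{u''(x_*)}.
$$

By (4), $0<|\gamma|\le T^2$ and $|(\psi^n)''/(\psi^n)'|\le C$ on $B$. In particular $\ell=O(y_0^{-3})$. In $C^2$ on bounded sets of $z$, we thus have

$$
u(x_*+\ell z)=u(x_*)-\gamma\ell\,(z^2+o(1)),\qquad \psi^n(x_*+\ell z)=\psi^n(x_*)+\gamma\ell\,(z+o(1)).
$$

Define

$$
s(b)=\frac{u(x_*)-\psi^n(x_*)}{\gamma\ell}.
$$

We have $f^{n+2}=f^n\circ u$ because $f$ is even, and $f^n\circ\psi^n$ is the identity. Whenever $s(b)\in[1,3]$, the two expansions therefore give

$$
\frac{f^{n+2}(x_*+\ell z)-x_*}{\ell}=s(b)-z^2+o(1)\quad\text{in }C^2[-3,3].
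$$

The point $\psi^n(x_*)$ tends to the positive fixed point of $f_0$. By (3), the numerator of $s(b)$ has opposite signs at $b=0.30$ and $b=0.31$, and it stays away from zero at these two values. The denominator is continuous, never vanishes, and tends to zero. Hence $s$ has range exactly $[1,3]$ on some subinterval.

Lemma 2 gives a value of $b$ for which

$$
\lambda\ge\frac{\ln2-o(1)}{n+2}=\frac{(\ln2)^2-o(1)}{2\ln(1/T)}.
$$

Since $(\ln2)^2/2>0.24$, the theorem follows. ∎

## VII. Discussion

We first relate the results to the two-dimensional macroscopic map. At $m=0$ its Jacobian is diagonal by symmetry. The transverse entry is the response $G$, which satisfies $G^2=(v(t+1)-\alpha)/v(t)$. Along an orbit, the product of these squares is

$$
\frac{v(t)}{v(0)}\prod_{k=1}^t\Big(1-\frac\alpha{v(k)}\Big),
$$

and it decays exponentially. Small overlaps are thus damped, and a positive exponent on the line is the largest exponent of the full map there.

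Next we discuss the limit $\alpha\to0$. Theorem 2 confirms the observation of Refs. [5,6] that chaotic parameters exist at every small loading rate. Theorem 1 shows that, outside the strip, the time needed to amplify a small error diverges for every choice of $\theta$. A diagram colored by period does not reveal this. The strip is also easily missed, since it is narrow and its chaos coexists with a stable fixed point.

Thermal noise removes the chaos at high temperature, which Ref. [6] compared with noise-induced order [17]. At low temperature and small $\alpha$, it has the opposite effect on the largest attainable exponent. Fix $\theta_0\in(0,0.6]$ and put $\Lambda(\alpha,T)=\sup_{\theta\ge\theta_0}\lambda(\alpha,\theta,T)$. Theorems 1 and 4 give

$$
\lim_{\alpha\to0}\Lambda(\alpha,0)=0,\qquad \liminf_{\alpha\to0}\Lambda(\alpha,T)>0\quad\text{for small }T>0.
$$

Even $T=\exp(-\alpha^{-1/4})$ makes $\Lambda(\alpha,T)/\Lambda(\alpha,0)$ diverge as $\alpha\to0$.

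The exact order of $\Lambda(\alpha,0)$ remains open between $\alpha^{1/2}$ and $\alpha^{1/3}\ln^2\alpha$. The difference in the powers comes from close returns of the critical orbit. Indeed, if all $|c_k|$ with $k\ge1$ exceed a fixed constant, then $a$ in (10) is bounded below. The same proof with $r_0=\sqrt\varepsilon$ then gives $\lambda=O(\sqrt\alpha\ln^2\alpha)$. We have not treated the chaotic attractors with $m\ne0$, or networks of finite size.

In summary, we estimated the Lyapunov exponent of the macroscopic state equations on the line $m=0$. At absolute zero, its supremum outside the strip (5) vanishes at a rate between two powers of the loading rate. At a fixed small positive temperature, it stays bounded away from zero for suitable $\theta$ near $0.62$.
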